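# Accuracy of consensus protocols with quantized relative measurements on digraphs of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely identical agents can agree when they measure uniformly quantized relative states on a fixed digraph with a spanning tree and do not know the number $n$ of agents. The usual protocol can stop at a disagreement of $(n-2)!/2$ quantization steps. We show that passing each measurement through a much coarser monotone quantizer, which is not odd, reduces the worst-case error of all Filippov solutions to $O(n^5)$. We then consider all time-invariant controllers that never enlarge the range of the states and whose internal state, if any, is Euclidean and dissipative. Every such controller with polynomial error is matched by one static quantizer of the same family, for all large $n$ and up to constant factors. It follows that $5$ is the optimal exponent in this class, and we also find the second-order term. The obstruction is topological: if the internal state is a phase on the circle, then with high gains, and without synchronized phases, the error can be made $n^{1+o(1)}$.

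## I. Introduction

The first question about a quantized consensus protocol is how much disagreement it leaves. When the agents exchange quantized *absolute* states, the answer is one quantization step, on undirected and on directed graphs [1]–[3]. Agents without a common reference can only measure *relative* states. For these the usual protocol is

$$\dot x_i=\sum_{j=1}^n a_{ij}\,q(x_j-x_i),\tag{1}$$

where $q$ is the uniform quantizer. On undirected graphs, (1) brings the two ends of every edge within half a step of each other [4], [5]. Wei, Yi, Sandberg and Johansson [1] placed (1) in a framework of monotone, possibly discontinuous couplings and extended this conclusion to directed rings and directed trees. They also gave a digraph with seven nodes on which it fails. Their example motivates the present paper. We ask what accuracy is possible on general digraphs, and which protocols attain it.

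Several lines of work are related. Sign-preserving and signum couplings on digraphs are analyzed in [6], [7], where the sensors resolve arbitrarily small differences. The growth of disagreement with network size is studied for linear protocols under stochastic noise in [8]–[10]. For digraphs with a spanning tree, the amortized algorithms of [11] handle quantization, but they relay absolute values and use $n$ and a round counter. We know of no earlier polynomial error bound for a static protocol with quantized relative sensing on arbitrary such digraphs of unknown size.

We make three contributions, all for fixed digraphs with a spanning tree and identical agents.

1. We introduce *interlaced quantizers*. These are monotone couplings in the sense of [1] whose positive and negative thresholds alternate. The one with outputs $0,-4,16,-256,65536,\dots$ leaves an error of at most $2(7n)^5$ steps on every unweighted digraph of this kind. In the worst case, (1) leaves a factorial error and every odd coupling leaves an exponential one.
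2. We consider time-invariant controllers that do not enlarge the range of the states and have a dissipative Euclidean internal state of any dimension. Whenever such a controller has polynomial error, some interlaced quantizer does as well, up to constants, at all large network sizes simultaneously. We deduce that the best bound valid for all large $n$ in this class is $n^{5-(1+o(1))/(\log_2\log_2 n)^2}$.
3. We show that one free-running phase per agent, with arbitrary initial values and sufficiently high gains, lowers the optimal exponent from $5$ to $1$.

Some ingredients have precedents. Maximum and minimum rules are combined on rooted graphs in [12], and alternating thresholds are used for clock synchronization on undirected graphs in [13]. The recursion in Section V-A is the one that makes doubling optimal in linear search [14], and our analysis of its critical case is a discrete form of Kneser's oscillation criterion [15]. The contrast between the last two contributions parallels Brockett's obstruction [16], [17] and its removal by periodic feedback [18].

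Section II fixes the model and gives a comparison lemma. Section III analyzes interlaced quantizers, and Section IV compares them with dynamic controllers. Section V derives the optimal growth rates, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be a digraph with nodes $v_1,\dots,v_n$ and weights $a_{ij}\ge0$. We have $a_{ij}>0$ if there is an edge from $v_j$ to $v_i$, in which case $j$ belongs to the neighbor set $\mathcal N_i$. Unless stated otherwise, the weights are $0$ or $1$. A *root* is a node from which every node can be reached along a directed path. We call $\mathcal G$ *rooted* if it has a root, that is, if it contains a directed spanning tree. Every neighbor of a root is a root.

We take the quantization step as the unit of length, so that $q(z)=\lfloor z+\frac12\rfloor$. The values that $q$ takes arbitrarily close to $z$ form the set

$$Q(z)=\{k\in\mathbb Z:\ |k-z|\le\tfrac12\}.$$

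Disagreement is measured by $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Inequalities between vectors are componentwise.

A *Filippov solution* of $\dot z=X(z)$ is a locally absolutely continuous function that satisfies, almost everywhere,

$$\dot z\in\mathcal F[X](z)=\bigcap_{\delta>0}\ \bigcap_{|S|=0}\overline{\operatorname{co}}\,X\big(B(z,\delta)\setminus S\big),$$

where $|S|$ is Lebesgue measure; see [19].

A *controller* $\Sigma$ specifies, for each $d\ge0$, a dimension $m_d\ge0$ and two maps

$$\phi_d:\mathbb R^{m_d}\times\mathbb Z^d\to\mathbb R,\qquad \psi_d:\mathbb R^{m_d}\times\mathbb Z^d\to\mathbb R^{m_d},$$

both continuous in the first argument. An agent with $d$ neighbors, listed in an arbitrary fixed order, obeys

$$\dot x_i=\phi_d(\xi_i,y_i),\qquad\dot\xi_i=\psi_d(\xi_i,y_i),\qquad y_i=\big(q(x_j-x_i)\big)_{j\in\mathcal N_i}.\tag{2}$$

The same controller is used on every digraph. It is *static* if all $m_d=0$.

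**Assumption II.1.**

(i) For every $\xi$, we have $\phi_d(\xi,y)\le0$ if $y\le0$, and $\phi_d(\xi,y)\ge0$ if $y\ge0$. In particular $\phi_0=0$.

(ii) For each $y$, we have $\xi^\top\psi_d(\xi,y)<0$ whenever $\|\xi\|$ is sufficiently large.

Condition (i) says that an agent that sees nobody above it does not move up, and symmetrically. It excludes the collective drift called sliding consensus in [1]. Condition (ii) is what we mean by *dissipative*. It is void for static controllers, and it holds for stable linear filters in suitable coordinates. No monotonicity or symmetry is assumed.

**Property II.2.** *Under Assumption II.1, $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing along every Filippov solution of (2). Every solution extends to all $t\ge0$.*

*Proof.* Almost everywhere, $(\dot x_i,\dot\xi_i)$ is a convex combination of the vectors $(\phi_d,\psi_d)(\xi_i,y)$ with $y\in\prod_{j\in\mathcal N_i}Q(x_j-x_i)$. Also almost everywhere, the derivative of $\max_jx_j$ equals $\dot x_i$ for each maximizing $i$. For such an $i$ all these $y$ are nonpositive, so $\dot x_i\le0$. The minimum is treated in the same way. Thus only finitely many $y$ occur, and (ii) bounds each $\xi_i$. ∎

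The *error* of $\Sigma$ is

$$E_\Sigma(n)=\sup\ \lim_{t\to\infty}\operatorname{osc}x(t).$$

The supremum is over all rooted digraphs with at most $n$ nodes, all orderings of the neighbors, and all Filippov solutions. We allow real $n\ge1$.

The following lemma is used for both of our upper bounds.

**Lemma II.3.** *Let $x(t)$ be locally absolutely continuous, with $\max_ix_i$ nonincreasing and $\min_ix_i$ nondecreasing. Let $v_r$ be a root that reaches every node in at most $N$ steps. Fix $\sigma\in\{-1,1\}$, a time $t_0$ and numbers $\eta,u>0$, and put*

$$\tau=3N\eta/u,\qquad w_i(t)=\sigma x_i(t)-\min_j\sigma x_j(t_0).$$

*Suppose that for each $i$ and almost every $t\in[t_0,t_0+\tau]$ with $w_i(t)<6N\eta$,*

*(a) $\dot w_i\ge-u$;*

*(b) $\dot w_i\ge u$ if $w_j\ge w_i+2\eta$ for some $j\in\mathcal N_i$.*

*If $w_r(t_0)\ge6N\eta$, then $\operatorname{osc}x(t_0+\tau)\le\operatorname{osc}x(t_0)-N\eta$.*

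*Proof.* Take $t_0=0$ and note that all $w_i\ge0$. We use the following fact: if $f$ is absolutely continuous, $f(0)\ge0$, and $\dot f\ge0$ almost everywhere on $\{f<0\}$, then $f\ge0$.

By (a), this applies to $f=w_r-6N\eta+ut$. Hence $w_r\ge6N\eta-ut\ge ut$ on $[0,\tau]$.

We show by induction that $w_i\ge ut-2\eta d$ on $[0,\tau]$ when $v_i$ is at distance $d$ from $v_r$. For $d\ge1$, choose a neighbor $j$ at distance $d-1$. Wherever $w_i<ut-2\eta d$, we have $w_i<6N\eta$ and $w_j>w_i+2\eta$. So (b) gives $\dot w_i\ge u$ almost everywhere there, and the fact applies again.

At time $\tau$ we obtain $w_i\ge3N\eta-2N\eta$ for all $i$. One end of the range has moved inward by at least $N\eta$, and the other has not moved outward. ∎

## III. Systems with Interlaced Quantizers

In this section we consider the static protocols

$$\dot x_i=\sum_{j=1}^na_{ij}\,g\big(q(x_j-x_i)\big),\tag{3}$$

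where $g$ is nondecreasing and $g(0)=0$. They satisfy Assumption II.1. We first show how large the failure observed in [1] can become when $g$ is the identity. Digraphs of the following type are familiar from the study of random walks [20].

**Example III.1.** Let $n\ge4$ and number the nodes $0,\dots,n-1$. Node $k\le n-2$ has the neighbors $0,\dots,k-1$ and $k+1$. Node $n-1$ has none and is the root. Put $x_0=0$, $x_1=-\frac13$, $x_2=-\frac23$, and

$$x_{k+1}=x_k-s_k,\qquad s_k=\sum_{j<k}q(x_j-x_k),\qquad 2\le k\le n-2.$$

The right-hand side of (1) vanishes at $x$. All differences are multiples of $\frac13$, so it vanishes on a neighborhood of $x$ as well. We have $s_2=1$ and $s_k\ge ks_{k-1}$ for $k\ge3$. Hence $\operatorname{osc}x\ge(n-2)!/2$.

Here each agent balances a pull from above against an equal pull from below, and the gaps multiply. To prevent this, we let the upward pull dominate on some ranges of distances and the downward pull on the others.

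A *ladder* is a sequence $\ell=(\ell_k)_{k\ge0}$ with $2\le\ell_0<\ell_1<\cdots$ and $\ell_k\to\infty$. Its *interlaced quantizer* is

$$g_\ell(z)=\begin{cases}0,&-\ell_0<z<\ell_1,\\ (-1)^k\ell_k,&\ell_{k-1}\le(-1)^kz<\ell_{k+1},\quad k\ge1.\end{cases}\tag{4}$$

This function is nondecreasing and unbounded in both directions. We write $E_\ell$ for the error of (3) with $g=g_\ell$.

An index $k\ge1$ is *$n$-wide* if $\ell_k\ge n\ell_{k-1}$. Let $k$ and $k'$ be the smallest even and the smallest odd $n$-wide index, and define

$$P_\ell(n)=n\max\{\ell_{k-1},\ell_{k'-1}\}.\tag{5}$$

If one of these indices does not exist, put $P_\ell(n)=\infty$.

**Theorem III.2.** *Let $\mathcal G$ be a weighted digraph whose nonzero weights are at least $1$. Let $N\ge1$ be such that $\sum_ja_{ij}\le N$ for all $i$ and some root reaches every node in at most $N$ steps. Then every Filippov solution of (3) with $g=g_\ell$ satisfies*

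$$\operatorname{osc}x(t)\le2P_\ell(7N)\qquad\text{for all }t\ge2\operatorname{osc}x(0)/N.$$

*In particular, $E_\ell(n)\le2P_\ell(7n)$.*

*Proof.* We may assume $P_\ell(7N)<\infty$. We use only the inequalities

$$\sum_ja_{ij}g_\ell(x_j-x_i-1)\le\dot x_i\le\sum_ja_{ij}g_\ell(x_j-x_i+1),\tag{6}$$

which hold almost everywhere. Since $g_\ell=0$ on $[-1,1]$, they imply that the maximum is nonincreasing and the minimum is nondecreasing.

*(i)* Let $k$ be $7N$-wide. We verify (a) and (b) of Lemma II.3, for any $t_0$, with

$$\sigma=(-1)^k,\qquad\eta=\ell_{k-1},\qquad u=N\eta,\qquad\tau=3.$$

Put $h(z)=\sigma g_\ell(\sigma z)$. By (6), $\dot w_i\ge\sum_ja_{ij}h(w_j-w_i-1)$. By (4),

$$h(z)\ge-\eta\ \text{ for }z>-\ell_k,\qquad h(z)\ge\ell_k\ \text{ for }z\ge\eta.$$

If $w_i<6N\eta$, then $w_j-w_i-1>-7N\eta\ge-\ell_k$ for all $j$. Hence $\dot w_i\ge-N\eta$. If in addition $w_j\ge w_i+2\eta$ for a neighbor $j$, then $w_j-w_i-1\ge\eta$. Hence $\dot w_i\ge\ell_k-N\eta\ge N\eta$.

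*(ii)* Let $k$ and $k'$ be the even and odd indices that define $P_\ell(7N)$, and let $v_r$ be the given root. Suppose $\operatorname{osc}x(t_0)>2P_\ell(7N)$. Then at time $t_0$,

$$x_r-\min_jx_j\ge6N\ell_{k-1}\qquad\text{or}\qquad\max_jx_j-x_r\ge6N\ell_{k'-1}.$$

Lemma II.3, applied with $k$ or $k'$, gives $\operatorname{osc}x(t_0+3)\le\operatorname{osc}x(t_0)-2N$.

If $\operatorname{osc}x(t)>2P_\ell(7N)$, this holds for $t_0=0,3,\dots,3\lfloor t/3\rfloor$. Thus $2Nt/3<\operatorname{osc}x(0)$, which proves the claim. ∎

**Corollary III.3.** *For $\ell_k=2^{2^k}$, the bound in Theorem III.2 is at most $2(7N)^5$. In particular, $E_\ell(n)\le2(7n)^5$ for all $n$.*

*Proof.* Here $\ell_k=\ell_{k-1}^2$. Let $k$ be the least index with $\ell_{k-1}\ge7N$, so that $k\ge3$. Both $k$ and $k+1$ are $7N$-wide, and $\ell_k=\ell_{k-2}^4<(7N)^4$. ∎

**Remark III.4.** Since only (6) was used, these bounds also hold for the asymmetric quantizer $\lfloor z\rfloor$ of [1], and under arbitrary measurement errors smaller than one step.

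## IV. Systems with Dynamic Controllers

In this section we fix a controller $\Sigma$ that satisfies Assumption II.1. We show that, if its error is polynomial, a ladder with the same accuracy can be extracted from its behavior at agents with two neighbors.

Suppose the first neighbor of an agent lies $a\ge0$ above it and the second lies $b\ge0$ below it. Define

$$H(\xi,a,b)=\operatorname{co}\{(\phi_2,\psi_2)(\xi,y):\ y\in Q(a)\times Q(-b)\},$$

$$\mathcal Z=\{(a,b)\in\mathbb R_{\ge0}^2:\ 0\in H(\xi,a,b)\text{ for some }\xi\}.$$

Thus $\mathcal Z$ consists of the positions in which the agent can rest. The map $H$ has a closed graph. By Assumption II.1(ii), the states $\xi$ with $0\in H(\xi,a,b)$ stay bounded when $(a,b)$ does. Hence $\mathcal Z$ is closed.

**Lemma IV.1.** *There are closed sets $\mathcal S_+$ and $\mathcal S_-$ with union $[0,\infty)$ such that:*

*(a) if $s\in\mathcal S_+$, then $s=a+b$ for some $(a,b)\in\mathcal Z$ with $a\le s/2$;*

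*(b) if $s\in\mathcal S_-$, then $s=a+b$ for some $(a,b)\in\mathcal Z$ with $b\le s/2$;*

*(c) if $s\in\mathcal S_+\cap\mathcal S_-$, then $(s/2,s/2)\in\mathcal Z$.*

*Proof.* *(i)* We show that every continuous path $\gamma:[0,1]\to\mathbb R_{\ge0}^2$ from the axis $\{b=0\}$ to the axis $\{a=0\}$ meets $\mathcal Z$.

Only finitely many $y$ occur along $\gamma$. Choose a closed ball $B\subset\mathbb R^{m_2}$, centered at $0$, on whose boundary $\xi^\top\psi_2(\xi,y)<0$ for all of them. Let $\Pi$ be the projection onto $D=[0,1]\times B$. Let $K$ be a compact convex set that contains $H(\xi,\gamma(\alpha))$ for all $(\alpha,\xi)\in D$. The set-valued map

$$\big((\alpha,\xi),h\big)\mapsto\{\Pi((\alpha,\xi)+h)\}\times H(\xi,\gamma(\alpha))$$

on $D\times K$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. At that point, $h=(h_1,h_2)\in H(\xi,\gamma(\alpha))$ lies in the outward normal cone of $D$.

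The choice of $B$ prevents $\xi$ from lying on its boundary, so $h_2=0$. If $0<\alpha<1$, then $h_1=0$. If $\alpha=0$, the normal cone gives $h_1\le0$ and Assumption II.1(i) gives $h_1\ge0$. The case $\alpha=1$ is symmetric. Hence $h=0$ and $\gamma(\alpha)\in\mathcal Z$.

*(ii)* The components of $\mathbb R_{\ge0}^2\setminus\mathcal Z$ are relatively open and path connected. Let $O_+$ be the union of those that meet $\{a=0\}$, and $O_-$ the union of the others. Put

$$\mathcal S_\pm=\{s\ge0:\ (s/2,s/2)\notin O_\pm\}.$$

These sets are closed, cover $[0,\infty)$ and satisfy (c).

If the segment from $(s/2,s/2)$ to $(0,s)$ misses $\mathcal Z$, it lies in $O_+$. This proves (a). If the segment from $(s/2,s/2)$ to $(s,0)$ misses $\mathcal Z$, it lies in $O_-$ by (i). This proves (b). ∎

Next we assemble resting agents into networks. A *formation of height* $h\in\mathbb R$ is a digraph with a state at each node, such that:

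- one node, the *leader*, is a root, has no neighbors and has state $0$;
- another node, the *marked* node, has state $h$;
- every node other than the leader has either exactly one neighbor, at distance less than $\frac12$, or exactly two ordered neighbors, at relative positions $a$ and $-b$ with $(a,b)\in\mathcal Z$.

Let $\kappa(h)$ be the least number of non-leader nodes in a formation of height $h$. To *attach* a formation at a node $p$ means to translate its states by $x_p$ and identify its leader with $p$.

**Lemma IV.2.** *The function $\kappa$ has the following properties.*

*(a) $\kappa(h)\le2|h|+1$ and $\kappa(h+h')\le\kappa(h)+\kappa(h')$.*

*(b) If $(a,b)\in\mathcal Z$, then $\kappa(a+b)\le\kappa(a)+1$ and $\kappa(-a-b)\le\kappa(-b)+1$.*

*(c) If $(\rho,\rho)\in\mathcal Z$, then $\kappa(\pm m\rho)\le\kappa(\pm\rho)+m-1$ for every integer $m\ge1$.*

*(d) $E_\Sigma(4\kappa(h))\ge|h|$.*

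*Proof.* (a) For the first bound, use a directed path with $\lfloor2|h|\rfloor+1$ equal steps. For the second, attach one formation at the marked node of the other.

(b) Place a node $p$ at $b$ and make the leader its second neighbor. Attach a formation of height $a$ at $p$. Its marked node lies at $a+b$; make it the first neighbor of $p$. For the other bound, place $p$ at $-a$ with the leader as its first neighbor. Attach a formation of height $-b$ at $p$ and make its marked node the second neighbor.

(c) Let $p_0$ be the leader and place $p_j$ at $\pm j\rho$ for $1\le j<m$. Attach a formation of height $\pm\rho$ at $p_{m-1}$ and call its marked node $p_m$. For $1\le j<m$, give $p_j$ the neighbors $p_{j-1}$ and $p_{j+1}$, with the higher one first.

(d) Take a smallest formation of height $h$. Subdivide each edge that enters a node with two neighbors by a *buffer* node, whose state equals that of the source of the edge. The new digraph is rooted and has at most $3\kappa(h)+1\le4\kappa(h)$ nodes. Call its state vector $x^*$.

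At each node $i$ with two neighbors, choose $\xi_i^*$ and a probability distribution $\pi_i$ on $Q(a)\times Q(-b)$ under which $(\phi_2,\psi_2)(\xi_i^*,y)$ has mean zero. At every other node, choose $\xi_i^*$ with $\psi_d(\xi_i^*,0)=0$. Such a point exists by Assumption II.1(ii) and Brouwer's theorem, and $\phi_d(\xi_i^*,0)=0$ by Assumption II.1(i).

Now select a value $y_i\in Q(a)\times Q(-b)$ at each node with two neighbors. Each buffer is observed by a single node. So arbitrarily small displacements of the buffers produce an open set of states on which these nodes read the selected values, while all other measurements remain zero. The corresponding velocity vector therefore belongs to the Filippov set at $(x^*,\xi^*)$.

Averaging over the product of the $\pi_i$ shows that this set contains $0$. Hence $(x^*,\xi^*)$ is a constant Filippov solution, and $\operatorname{osc}x^*\ge|h|$. ∎

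For a sign $\sigma$, put $\kappa_\sigma(R)=\max_{0\le h\le R}\kappa(\sigma h)$. This function is nondecreasing, and Lemma IV.2(d) gives

$$E_\Sigma(4\kappa_\sigma(R))\ge R.\tag{7}$$

**Lemma IV.3.** *If $s\in\mathcal S_\sigma$ and $0<s\le R$, then $\kappa_\sigma(R)\le2\kappa_\sigma(s)+4R/s$.*

*Proof.* Let $s'$ be the largest number in $[s,R]$ with $[s,s']\subset\mathcal S_\sigma$. For $h\in[s,s']$, Lemmas IV.1 and IV.2(b) give $\kappa(\sigma h)\le\kappa_\sigma(h/2)+1$. By induction,

$$\kappa_\sigma(s')\le\kappa_\sigma(s)+\lceil\log_2(s'/s)\rceil\le\kappa_\sigma(s)+R/s.$$

If $s'=R$, we are done. Otherwise $s'$ is a limit of points of $\mathcal S_{-\sigma}$, so it belongs to both sets. Then $(\rho,\rho)\in\mathcal Z$ for $\rho=s'/2$.

Write $h\in[\rho,R]$ as $m\rho+h'$, with an integer $1\le m\le2R/s$ and $0\le h'<\rho$. By Lemma IV.2(a) and (c),

$$\kappa(\sigma h)\le\kappa(\sigma\rho)+m+\kappa(\sigma h')\le2\kappa_\sigma(s')+2R/s.$$

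The last bound also holds for $0\le h<\rho$, and the lemma follows. ∎

We can now prove the main result of this section.

**Theorem IV.4.** *Let $\Sigma$ satisfy Assumption II.1, and suppose $E_\Sigma(n)=O(n^p)$ for a positive integer $p$. Put $C=36\cdot4^p$. Then there is a ladder $\ell$ such that, for all sufficiently large $n$,*

$$P_\ell(n)\le E_\Sigma(Cn)\qquad\text{and}\qquad E_\ell(n)\le2E_\Sigma(7Cn).$$

*Proof.* The sets $\mathcal U_\sigma=(2,\infty)\setminus\mathcal S_\sigma$ are open and disjoint.

*(i)* We claim that for each $\sigma$ and all large $n$ there is $s\ge2$ with

$$(s,ns)\subset\mathcal U_\sigma,\qquad ns\le E_\Sigma(Cn).\tag{8}$$

Start with $s_0=2$. If $(s_m,ns_m)\subset\mathcal U_\sigma$, stop. Otherwise put

$$s_{m+1}=\max\big(\mathcal S_\sigma\cap[s_m,ns_m]\big)>s_m.$$

Lemma IV.2(a) gives $\kappa_\sigma(ns_0)\le5n$. Lemma IV.3 gives $\kappa_\sigma(ns_{m+1})\le2\kappa_\sigma(ns_m)+4n$. Hence $\kappa_\sigma(ns_m)\le(9\cdot2^m-4)n$. By (7),

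$$ns_m\le E_\Sigma(Cn)\qquad\text{whenever }m\le2p\text{ and }s_m\text{ is defined.}$$

The maximality of $s_{m+1}$ implies $s_{m+2}>ns_m$. So if $s_{2p}$ is defined, then $n^{p+1}<ns_{2p}\le E_\Sigma(Cn)$, which is impossible for large $n$. The construction therefore stops at some $m<2p$, and (8) follows.

*(ii)* Call a component of $\mathcal U_+$ or $\mathcal U_-$ *long* if the ratio of its endpoints is at least $2$. Long components are pairwise disjoint, and only finitely many meet any bounded set. By (8), both $\mathcal U_+$ and $\mathcal U_-$ contain intervals of arbitrarily large ratio. Hence no component is unbounded, and each sign has infinitely many long components.

List the long components from left to right and divide the list into maximal runs of equal sign. Let $\ell_0=2$, and let $\ell_k$ be the right endpoint of the $k$th run. This is a ladder. The $k$th run lies in $[\ell_{k-1},\ell_k]$, and its sign alternates with $k$.

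*(iii)* For large $n$, (8) gives an index $k$ of each parity and a number $s$ with

$$\ell_{k-1}\le s<ns\le\min\{\ell_k,E_\Sigma(Cn)\}.$$

Such a $k$ is $n$-wide and satisfies $n\ell_{k-1}\le E_\Sigma(Cn)$. This proves the first inequality. The second follows from Theorem III.2. ∎

**Remark IV.5.** For (3) with any odd $g$, we have $(\rho,\rho)\in\mathcal Z$ for all $\rho\ge0$. Lemma IV.2(a) and (b) then give $\kappa(2^m/6)\le m$ for $m\ge1$. Hence $E_\Sigma(4m)\ge2^m/6$, so every odd coupling has at least exponential error.

**Remark IV.6.** If $\Sigma$ is static and $\phi_2$ is nondecreasing in both arguments, the equilibria in Lemma IV.2(d) are Lyapunov stable. To see this, consider the nodes that minimize $x_i-x_i^*$. If one of them has at most one neighbor, its velocity is nonnegative by Assumption II.1(i).

Otherwise no buffer is a minimizer, so both relative positions seen by a minimizer are strictly larger than at $x^*$. Each of its possible readings then dominates every possible reading at $x^*$, and one of the latter has $\phi_2\ge0$. In both cases the derivative of $\min_i(x_i-x_i^*)$ is nonnegative almost everywhere. Symmetrically, $\max_i(x_i-x_i^*)$ is nonincreasing. For these controllers the large errors therefore occur for all solutions from an open set of initial states.

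## V. Applications for Networks of Unknown Size

### A. Controllers with a Euclidean state

Theorems III.2 and IV.4 reduce the design of a controller to the choice of a ladder. Wide steps are needed for large networks, but each wide step delays the next step of the opposite parity. The following theorem resolves this trade-off. We write $\lambda(n)=\log_2\log_2n$.

**Theorem V.1.**

*(a) There is a ladder $\ell$ such that, for every $c<1$ and all sufficiently large $n$,*

$$E_\ell(n)\le n^{5-c/\lambda(n)^2}.$$

*(b) For every $c>1$ and every controller $\Sigma$ satisfying Assumption II.1, there are infinitely many integers $n$ with*

$$E_\Sigma(n)>n^{5-c/\lambda(n)^2}.$$

*In particular, over the controllers satisfying Assumption II.1,*

$$\min_\Sigma\ \limsup_{n\to\infty}\frac{\log E_\Sigma(n)}{\log n}=5.$$

*Proof.* For every $\varepsilon>0$ we have $n^{\varepsilon/\lambda(n)^2}\to\infty$. So constant factors, in the error or in its argument, are absorbed by an arbitrarily small change of $c$. For a ladder, write $L_k=\log_2\ell_k$ and $\rho_k=L_k-L_{k-1}$. An index $k$ is $2^\nu$-wide exactly when $\rho_k\ge\nu$.

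*(i)* To prove (a), take $L_0=1$ and $L_k=2^k\sqrt k$ for $k\ge1$. The $\rho_k$ are increasing. Since $2\sqrt k-\sqrt{k-1}-\sqrt{k+1}\sim\frac14k^{-3/2}$,

$$\frac{L_{k+1}}{\rho_k}=\frac{4\sqrt{k+1}}{2\sqrt k-\sqrt{k-1}}=4-\frac{1+o(1)}{k^2}.$$

If $\rho_k<\nu\le\rho_{k+1}$, then $k+1$ and $k+2$ are $2^\nu$-wide, and $\log_2\nu\sim k$. Hence

$$\log_2P_\ell(2^\nu)\le\nu+L_{k+1}\le\nu\Big(5-\frac{1+o(1)}{(\log_2\nu)^2}\Big).$$

Theorem III.2 gives (a).

*(ii)* Suppose (b) fails, and fix $c'$ with $1<c'<c$. By Theorem IV.4 there is a ladder with

$$\log_2P_\ell(2^\nu)\le\nu\big(5-c'/(\log_2\nu)^2\big)\tag{9}$$

for all large real $\nu$. In particular, $\rho_k$ is unbounded along each parity.

Call $k$ a *record* if $\rho_k>\rho_m$ for all $1\le m<k$ of the same parity. Each parity has infinitely many records. Divide the increasing list of all records into maximal runs of equal parity, and let $k_j$ be the last index of the $j$th run. Put $T_j=L_{k_j}$ and $\nu_j=\rho_{k_j}$. Then $\nu_j\to\infty$ and $\nu_j\le T_j-T_{j-1}$.

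Let $\nu>\nu_j$. The first $2^\nu$-wide index with the parity of $k_j$ is a record larger than $k_j$, so it is larger than $k_{j+1}$. Thus $\log_2P_\ell(2^\nu)\ge\nu+T_{j+1}$. Letting $\nu\downarrow\nu_j$ in (9), we obtain for large $j$

$$T_{j+1}\le(4-\varepsilon_j)(T_j-T_{j-1}),\qquad\varepsilon_j=c'/(\log_2\nu_j)^2.\tag{10}$$

*(iii)* In terms of $r_j=T_j/T_{j-1}>1$, inequality (10) reads

$$r_{j+1}\le r_j-\frac{(r_j-2)^2}{r_j}-\varepsilon_j\Big(1-\frac1{r_j}\Big).\tag{11}$$

So $r_j$ is eventually decreasing, and its limit must be $2$. It follows that $r_j\ge2$ for large $j$ and that $\log_2T_j\sim j$. Fix $c''$ with $1<c''<c'$. Since $\nu_j\le T_j$, we have $\varepsilon_j\ge c''/j^2$ for large $j$.

Put $z_j=j(r_j-2)$, which is eventually nonnegative. By (11),

$$z_{j+1}\le z_j-\frac1j\Big(\frac{z_j^2}{r_j}-z_j+\frac{c''}2\Big)\le z_j-\frac1j\Big(\frac{c''}2-\frac{r_j}4\Big).$$

The last bracket tends to $(c''-1)/2>0$. Hence $z_j\to-\infty$, a contradiction. ∎

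### B. Controllers with a phase variable

Lemma IV.1 rests on a fixed point theorem in the internal state space. We now replace that space by the circle $\mathbb T=\mathbb R/\mathbb Z$ and consider

$$\dot\theta_i=1,\qquad\dot x_i=\sum_{j\in\mathcal N_i}G\big(\theta_i,q(x_j-x_i)\big).\tag{12}$$

The initial phases are arbitrary and are never communicated.

**Theorem V.2.** *Let $\omega(n)\to\infty$. There is a function $G:\mathbb T\times\mathbb Z\to\mathbb R$, continuous in $\theta$, nondecreasing in $y$ and with $G(\theta,0)=0$, that has the following property. For all sufficiently large $n$, on every rooted digraph with $n$ nodes, every Filippov solution of (12) satisfies*

$$\lim_{t\to\infty}\operatorname{osc}x(t)\le n\,\omega(n).$$

*Proof.* Choose positive integers $n_1<n_2<\cdots$ such that $\omega(n)\ge6(2k+3)$ for $n>n_k$. It suffices to obtain the bound $6n(2k+1)$ whenever $n\le n_k$. We take

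$$G(\theta,y)=\sum_{k\ge1}(-1)^k\gamma_k\chi_k(\theta)\,\mathbf 1\{(-1)^ky\ge k\},$$

with gains $\gamma_k>0$ and continuous functions $\chi_k:\mathbb T\to[0,1]$. The sum is finite for each $y$. Assumption II.1(i) holds, so the range of the states does not grow, as in Property II.2.

*(i)* We choose the $\chi_k$ successively so that

$$\mu_k:=\min_{\theta\in\mathbb T^{n_k}}\int_0^1\prod_{i=1}^{n_k}\chi_k(\theta_i+t)\,dt>0,\qquad|\operatorname{supp}\chi_k|\le2^{-k}\frac{\mu_m}{n_m}\quad\text{for all }m<k.$$

To do so, take an open dense set $O\subset\mathbb T$ of sufficiently small measure. Take nonnegative continuous functions, compactly supported in $O$, that increase to its indicator. Finitely many translates of $O$ have a nonempty open intersection. So for each $\theta$, the integral is positive for all sufficiently late functions in this sequence. The sets of $\theta$ where it is positive are open and increasing. By compactness, one function works for all $\theta$.

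*(ii)* Fix $k$ and $\theta\in\mathbb T^{n_k}$. The times $t\in[0,1]$ at which all $\chi_k(\theta_i+t)$ are positive have measure at least $\mu_k$. The times at which some $\theta_i+t$ lies in $\operatorname{supp}\chi_m$ for some $m>k$ have measure at most $\mu_k/2$. So some time belongs to the first set and not to the second.

If we retain only the indices $k<m\le6kn_k$, these are open conditions on $(\theta,t)$. By compactness there is $\delta_k>0$ such that every $\theta$ admits a time interval of length $\delta_k$ on which

$$\chi_k(\theta_i+t)\ge\delta_k,\qquad\chi_m(\theta_i+t)=0\qquad\text{for all }i\text{ and all }k<m\le6kn_k.$$

We call such an interval a *$k$-window*. For any $n\le n_k$ agents, $k$-windows recur with period one. Define the gains recursively by

$$u_k=\max\Big\{n_k\sum_{m<k}\gamma_m,\ \frac{3kn_k}{\delta_k}\Big\},\qquad\gamma_k=\frac{2u_k}{\delta_k}.$$

*(iii)* Let $n\le n_k$, and let a $k$-window start at $t_0$. We verify (a) and (b) of Lemma II.3 with $N=n$, $\sigma=(-1)^k$, $\eta=k$ and $u=u_k$. Note that $\tau\le\delta_k$.

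If $w_i<6nk$, every possible reading $y$ of agent $i$ satisfies $\sigma y\ge-6kn_k$. So the terms of $G$ with sign $-\sigma$ and index $m>6kn_k$ are inactive. The terms with $k<m\le6kn_k$ vanish in the window. The remaining terms of sign $-\sigma$ contribute at least $-u_k$ to $\dot w_i$, which gives (a).

If also $w_j\ge w_i+2k$ for a neighbor $j$, the reading of that neighbor satisfies $\sigma y\ge k$. The $k$th term then contributes at least $\gamma_k\delta_k=2u_k$, which gives (b).

Hence $\operatorname{osc}x$ drops by at least $nk$ whenever some root has $w_r\ge6nk$ at the start of a $k$-window. This cannot happen at arbitrarily late times.

*(iv)* Step (iii) applies to both $k$ and $k+1$. Let $k^+$ be the even one and $k^-$ the odd one. Let $t$ and $t'$ be sufficiently late starting times of a $k^+$-window and a $k^-$-window. With $r$ ranging over the roots,

$$\max_rx_r(t)-\min_ix_i(t)<6nk^+,\qquad\max_ix_i(t')-\min_rx_r(t')<6nk^-.$$

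The roots form an autonomous subsystem, so their ranges at different times are nested. Therefore $\max_rx_r(t)\ge\min_rx_r(t')$. Adding the two inequalities gives

$$\lim_{s\to\infty}\operatorname{osc}x(s)\le\max_ix_i(t')-\min_ix_i(t)<6n(2k+1).\qquad∎$$

**Remark V.3.** The exponent $1$ in Theorem V.2 is optimal. On a directed path with gaps just below $\frac12$, no controller satisfying Assumption II.1(i) moves at all, whatever its state space. So the error is always at least $(n-1)/2$.

**Remark V.4.** The phase can be realized as the angle of the planar oscillator $\dot\xi=2\pi J\xi+(1-\|\xi\|^2)\xi$, where $J$ is the rotation by a right angle. Multiplying $G$ by $\min\{1,2\|\xi\|\}$ gives a controller that satisfies Assumption II.1, so Theorem V.1(b) applies to it. Yet it coincides with (12) after a finite time whenever all $\xi_i(0)\ne0$. For dynamic controllers, therefore, the worst case may occur only on a null set of initial states. By Remark IV.6, the lower bound has no such weakness for static monotone controllers.

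## VI. Conclusion

We determined how the worst-case error of consensus with quantized relative measurements grows on fixed rooted digraphs of unknown size. Among time-invariant controllers that do not enlarge the range of the states and have a dissipative Euclidean internal state, the optimal exponent is $5$. It is attained by a static monotone coupling, and interlaced quantizers match every controller of polynomial error in this class up to constants. With a phase on the circle, the optimal exponent is $1$.

The lower bounds do not cover agents with individual identifiers, or controllers that may move outward in order to probe their neighbors. The gains in Theorem V.2 come from a compactness argument and are not estimated. It remains open whether a phase variable gives nearly linear error with polynomially bounded gains.
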